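# Minimum-Cost Network Flow with Primal Predictions: Tight Limits on Tracking Flows and Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned dual solutions can speed up minimum-cost flow on a fixed network whose costs change from day to day. We ask whether the optimal flow itself can be predicted, or kept stable, in this setting. We construct 0/1 networks with $m$ edges in which the zero dual is optimal every day, and some sequence of optimal flows changes on only $m^{o(1)}$ edges per day on average. Nevertheless, every flow predictor has average $\ell_1$ error $m^{1/2-o(1)}$, whatever its computational power. With a matching upper bound, this shows that the competitive ratio of maintaining an optimal fractional flow is $m^{1/2\pm o(1)}$ over polynomial horizons. The lower bound extends to bipartite perfect matching. For perfect matching in general graphs, we show that the randomized competitive ratio is $n^{1\pm o(1)}$. Both lower bounds store a locally decodable code in a flow.

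## 1 Introduction

Minimum-cost flow is often solved many times on the same network. Chen, Yao, and Yin (2026) study a traffic model in which the topology, capacities and supplies stay fixed while the edge costs change daily. They observe that the dual optimum may be stable even when the flow is not. They then warm-start $\varepsilon$-relaxation from a predicted dual, with a running time logarithmic in the prediction error.

An operator, however, has to deploy a flow, and each change to it reroutes goods. Some changes are forced by the costs. Others result from choosing badly among several optimal flows on an earlier day. The dual gives no guidance on this choice, since every optimal flow is complementary to it. This leads to the question: *If the dual is known exactly and some sequence of optimal flows changes slowly, can we predict or follow such a sequence online?*

For approximate solutions there is positive evidence: approximate bipartite matchings can be maintained with a number of changes within a polylogarithmic factor of the best in hindsight (Bhattacharya et al. 2023). We show that for optimal solutions the loss is polynomial, and we determine its exponent.

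### 1.1 Our contributions

**Results for flows.** Any online algorithm that maintains an optimal flow can be forced to change it $m^{1/2-o(1)}$ times more than necessary (Theorem 1). The algorithm may be randomized, fractional and computationally unbounded, while the offline flows are integral. The instances have unit capacities and costs in $\{-1,0,1\}$, and the dual prediction $\hat p=0$ is always exact. The same bound holds for predictors, which may change their output for free. Over $T$ days, the ratio $O(\sqrt m\log^{3/2}T)$ is achievable (Theorem 2).

**Results for matchings.** The construction also applies to perfect matchings on $n$ nodes. In particular, it determines the exponent for the online version of the perfect matching maintenance problem of Gupta, Talwar, and Wieder (2014), with uniform switching costs.

| Solution maintained | Lower bound | Upper bound |
|---|---|---|
| Optimal fractional flow | $m^{1/2-o(1)}$ (Thm. 1) | $O(\sqrt m\log^{3/2}T)$ (Thm. 2) |
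| Fractional bipartite perfect matching, $m=n^{1+o(1)}$ | $n^{1/2-o(1)}$ (Thm. 3) | $n^{1/2+o(1)}\log^{3/2}T$ (Thm. 2) |
| Perfect matching in general graphs, randomized | $n^{1-o(1)}$ (Thm. 4) | $O(n\log n)$ (Thm. 5) |

The lower bounds are the main contribution. To our knowledge, they are the first unconditional polynomial lower bounds for randomized or fractional algorithms for these problems. The upper bounds adapt known techniques, and we make no claim about their running time.

**The idea.** A polynomial of degree $d/2$ on $\{0,1\}^d$ has constant derivatives of order $d/2$. Hence each top coefficient equals a signed sum over any one of $2^{d/2}$ disjoint subcubes. Store the $D=2^d$ values of the polynomial as flows on $D$ edges. Connect the edges of each subcube in parallel, and connect the subcubes in series. The throughput of this network is the coefficient, and changing it by one requires movement $\sqrt D$.

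There are nearly $D$ top coefficients, and we reveal one per day. Two difficulties remain: rewiring must cost the offline solution only $D^{o(1)}$ per day, and all stored values must be small integers. Sections 3.1 and 3.2 address them in turn.

### 1.2 Related work

**Algorithms with predictions.** Dinitz et al. (2021) introduced learned duals for matching, and Davies et al. (2023) warm-start maximum flow from a primal prediction with $\ell_1$ error. Sakaue and Oki (2022) give a structural argument for learning duals instead of primal matchings. Sakaue and Oki (2023) measure error to the whole set of optima, as we do.

**Convex body chasing.** Our flow problem is a special case of convex body chasing (Friedman and Linial 1993). In dimension $m$, Sellke (2020) achieves ratio $m$ in every norm, and Christianson (2026) proves a linear lower bound. In the Euclidean norm, $O(\sqrt{m\log T})$ is achievable (Argue et al. 2020; Sellke 2020).

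Our starting point is the $\Omega(\sqrt m)$ lower bound in $\ell_1$ of Bubeck et al. (2020), which reveals Hadamard coefficients one at a time. It does not apply directly to a fixed network. There, a new linear constraint must be imposed by rerouting flow, and the offline solution pays for this too.

**Competitive recourse.** The closest work is by Bhattacharya et al. (2023). They maintain a $(1+\varepsilon)$-approximate bipartite matching with ratio $O(\varepsilon^{-4}\log n\log(n/\varepsilon))$. They also show that slack is necessary for general packing-covering constraints. We show that it is already necessary for matchings.

Offline perfect matching maintenance is NP-hard to approximate within $n^{1-\varepsilon}$ (Gupta, Talwar, and Wieder 2014; Bampis et al. 2018). This hardness does not restrict unbounded algorithms. Nor does it cover the fractional problem, whose offline version is a linear program.

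**Codes with disjoint recovery sets.** The subcube identity above underlies the majority-logic decoding of Reed (1954). Disjoint recovery sets are central to locally decodable codes (Katz and Trevisan 2000). Section 4.2 uses the classical code of line parities; see Guo, Kopparty, and Sudan (2013).

## 2 Preliminaries

**Problem formulation.** Fix a directed network $G=(V,E)$ with $m$ edges, finite integer capacities, integer supplies and an initial flow $x_0$. It is a *0/1 network* if each edge has capacity interval $[0,1]$. On day $t=1,\dots,T$, a cost vector $a^{(t)}$ is revealed. Let $K_t$ be the polytope of minimum-cost flows for these costs.

An *online algorithm* then picks $x_t\in K_t$. Its *movement* is $\sum_t\|x_t-x_{t-1}\|_1$. We write $\mathrm{OPT}$ for the least movement of a sequence of integral optimal flows chosen in hindsight. An algorithm is *$\alpha$-competitive* if, on every cost sequence fixed in advance, its expected movement is at most $\alpha\cdot\mathrm{OPT}$ plus a constant depending only on the network. The definitions for minimum-cost perfect matchings are the same, using incidence vectors.

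**Primal predictions.** A *predictor* outputs any $\hat x_t\in\mathbb R^E$ before seeing $a^{(t)}$. Its *error* is
$$\sum_t\operatorname{dist}_1(\hat x_t,K_t).$$
An online algorithm gives the predictor $\hat x_t=x_{t-1}$, whose error is at most the algorithm's movement. Lower bounds for predictors therefore apply to online algorithms.

**Fact 1.** *In a 0/1 network, suppose that some feasible flow saturates every edge of negative cost and vanishes on every edge of positive cost. Then the optimal flows are exactly the feasible flows with this property, and $p=0$ is an optimal dual.*

Indeed, such a flow minimizes each term of the objective separately, and it satisfies complementary slackness with $p=0$.

Entropies and logarithms are in base 2, except for $\ln$.

## 3 Primal Prediction for Minimum-Cost Flow

### 3.1 A switching network

Let $\mathbb G$ be $\mathbb R$ or $\mathbb F_2$. In $\mathbb F_2$ we set $|0|=0$ and $|1|=1$, and we regard both elements as integers. Fix a set $Y$ of size $N\ge2$ and a depth $J\ge1$. Let $D=N^J$.

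**Wirings.** A *wiring* $s$ consists of an ordered partition $B_1,\dots,B_q$ of $Y$ into $q=q(s)$ nonempty groups, together with signs $\sigma:Y\to\{\pm1\}$. It *fits* a function $f:Y\times Z\to\mathbb G$ if, for each $y\in Z$, the sum
$$\sum_{i\in B_r}\sigma(i)f(i,y)$$
does not depend on $r$. We denote this common value by $(\partial_sf)(y)$.

A tuple $\mathbf s=(s_1,\dots,s_J)$ fits $f:Y^J\to\mathbb G$ if, starting from $f_0=f$, each $s_j$ fits $f_{j-1}$, where
$$f_j=\partial_{s_j}f_{j-1}:Y^{J-j}\to\mathbb G.$$
The last function $f_J$ is a scalar, which we denote by $\partial_{\mathbf s}f$.

**The graph.** For $0\le j\le J$, call each $y\in Y^{J-j}$ a *link* of level $j$. For $j\ge1$, its children are the links $(i,y)$ with $i\in Y$. The single link of level $J$ is the root. The graph $\Gamma$ is built as follows.

- Every link $y$ has two *ports*, $\mathrm{in}(y)$ and $\mathrm{out}(y)$.
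- A link of level 0 has a *data edge* from $\mathrm{in}(y)$ to $\mathrm{out}(y)$.
- A link of positive level has its own *junctions* $w_0,\dots,w_N$. A *switch edge* joins each of these junctions to each port of the link and of its children.
- A *return edge* goes from the out-port of the root to its in-port.

The graph has $O(ND)$ edges and maximum degree $O(N)$. Orient the switch edges arbitrarily. A *circulation* assigns values in $\mathbb G$ to the edges, with conservation at every node. Real values may be negative.

A tuple $\mathbf s$ *opens* the following switch edges at each link $y$ of level $j\ge1$, using the groups and signs of $s_j$. It joins $\mathrm{in}(y)$ to $w_0$ and $\mathrm{out}(y)$ to $w_q$. For $i\in B_r$ with $\sigma(i)=1$, it joins $\mathrm{in}(i,y)$ to $w_{r-1}$ and $\mathrm{out}(i,y)$ to $w_r$. If $\sigma(i)=-1$, these two ports exchange roles. All other switch edges are *closed*.

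Let $C(\mathbf s,z)$ be the set of circulations that vanish on closed edges and carry $z$ on the return edge.

**Lemma 1.** *If $x\in C(\mathbf s,z)$ and $x'\in C(\mathbf s,z')$, then*
$$\|x-x'\|_1\ge|z-z'|\prod_{j=1}^Jq(s_j).$$

*Proof.* Consider the circulation $x-x'$. The nodes belonging to a non-root link $y$ and its descendants are connected to the rest of the graph by exactly two open edges, one at each port of $y$. The flow $v(y)$ entering at $\mathrm{in}(y)$ therefore equals the flow leaving at $\mathrm{out}(y)$. At the root, put $v=z-z'$. At level 0, $v(y)$ is the flow on the data edge.

Now let $y$ have level $j\ge1$. The flow $v(y)$ passes from $\mathrm{in}(y)$ to $w_0$. The children in $B_r$ carry net flow $\sum_{i\in B_r}\sigma(i)v(i,y)$ from $w_{r-1}$ to $w_r$. Conservation at $w_0,\dots,w_{q-1}$ gives
$$\sum_{i\in B_r}\sigma(i)v(i,y)=v(y)\qquad(r=1,\dots,q).\tag{1}$$
The groups are disjoint, so $\sum_{i\in Y}|v(i,y)|\ge q(s_j)|v(y)|$. Applying this from the root down to the data edges proves the lemma. ∎

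**Schedules.** Let $\mathcal S_1,\dots,\mathcal S_J$ be sets of at most $N$ wirings each. A *schedule* $\mathbf s^1,\dots,\mathbf s^T$ lists $\mathcal S_1\times\dots\times\mathcal S_J$ in lexicographic order, so $T\le D$. As in the fast Fourier transform, partial sums are reused: the levels with many links are rewired rarely.

**Lemma 2.** *Suppose every tuple in a schedule fits $f$, and all resulting functions $f_0,\dots,f_J$ take integer values of magnitude at most $U$. Put $z_t=\partial_{\mathbf s^t}f$. Then there are integral circulations $x_t\in C(\mathbf s^t,z_t)$ with entries of magnitude at most $U$ and the following property. Starting from the zero circulation with all switches closed, there are only $O(JND)$ pairs $(e,t)$ such that edge $e$ changes its flow, opens or closes on day $t$.*

*Proof.* On day $t$, send $f_j(y)$ through every link $y$ of level $j$. Because $\mathbf s^t$ fits $f$, equations (1) hold with these values. This defines a circulation in $C(\mathbf s^t,z_t)$, and every edge carries either 0 or some $\pm f_j(y)$.

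The data edges change only on day 1, and the return edge changes at most $D$ times. The states and flows of the switch edges at level-$j$ junctions depend only on $(s_1,\dots,s_j)$. This prefix is set at most $N^j$ times in the schedule. At any time, at most $(2N+2)N^{J-j}$ of these edges are open. Each level therefore contributes $O(ND)$ changes. ∎

Now let $f$ be random, with the hypotheses of Lemma 2 holding for every outcome. Let $\pi_t$ be the least error probability of any rule that guesses $z_t$ from $z_1,\dots,z_{t-1}$. Define
$$P=\sum_{t=1}^T\pi_t,\qquad Q=\min_t\prod_{j=1}^Jq(s^t_j).$$

**Lemma 3.** *Suppose $\hat x_t\in\mathbb G^{E(\Gamma)}$ depends only on $z_1,\dots,z_{t-1}$ and on randomness independent of $f$. Then*
$$\mathbb E\sum_t\operatorname{dist}_1\big(\hat x_t,C(\mathbf s^t,z_t)\big)\ge PQ/2.$$

*Proof.* By Lemma 1, at most one integer $z$ has $\operatorname{dist}_1(\hat x_t,C(\mathbf s^t,z))<Q/2$. Guess this integer if it exists, and guess 0 otherwise. The guess differs from $z_t$ with probability at least $\pi_t$. In that event, the distance on day $t$ is at least $Q/2$. ∎

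### 3.2 An integer code

A polynomial with independent random integer coefficients takes large values, which would require large capacities. We instead start from a random table of signs. An entropy form of the pigeonhole argument in Siegel's lemma then locates a layer of unpredictable coefficients.

Let $b\ge2$, and set
$$Y=\{0,1\}^b,\qquad J=b,\qquad d=b^2,\qquad D=2^d.$$
Asymptotics refer to $b\to\infty$. Note that $JN=D^{o(1)}$.

**Lemma 4.** *Over $\mathbb G=\mathbb R$, there are a schedule and a random function $f$ that always satisfy the hypotheses of Lemma 2, with*
$$U=D^{o(1)},\qquad T\ge P\ge D^{1-o(1)},\qquad Q\ge D^{1/2-o(1)}.$$

*Proof.* View $Y^J$ as $\{0,1\}^d$, split into $b$ blocks of $b$ coordinates. Every integer-valued function on this cube has a unique expansion
$$f(y)=\sum_{S\subseteq[d]}c_S(f)\,y^S,\qquad y^S=\prod_{l\in S}y_l.$$
Each coefficient $c_S(f)$ is a signed sum of $2^{|S|}$ values of $f$, and hence an integer. Write $S_j$ for the part of $S$ in block $j$. The *type* of $S$ is $(|S_1|,\dots,|S_b|)$. We order types lexicographically.

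**Step 1: the wirings.** For a set $A$ of coordinates, let $\chi_A(y)=\prod_{l\in A}(2y_l-1)$. A subset $A$ of one block defines a wiring of $Y$. Its groups are the $2^{b-|A|}$ subcubes with free coordinates $A$, and its signs are $\chi_A$. The signed sum over a group is the iterated finite difference in the directions of $A$. It sends $y^R$ to $y^{R\setminus A}$ if $A\subseteq R$, and to 0 otherwise.

For a type $\kappa$, let $\mathcal S_j$ consist of the wirings given by the $\kappa_j$-element subsets of block $j$. The tuples of the resulting schedule correspond to the sets $S$ of type $\kappa$.

Suppose that all coefficients of $f$ of type greater than $\kappa$ vanish. We claim that every $S$ of type $\kappa$ fits $f$, with
$$f_j(y)=\sum_Rc_{S_1\cup\dots\cup S_j\cup R}(f)\,y^R,\tag{2}$$
where $R$ ranges over subsets of the blocks after $j$.

This holds for $j=0$. Assume it for $j-1$. By the lexicographic hypothesis, every monomial $y^R$ occurring in $f_{j-1}$ has $|R_j|\le\kappa_j$. The monomials that survive the finite difference have $R_j\supseteq S_j$, and hence $R_j=S_j$. The result therefore does not depend on any coordinate of block $j$. So the wiring fits, and (2) holds for $j$.

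In particular, the scalar $f_J$ is $c_S(f)$. Put $k_j=\kappa_1+\dots+\kappa_j$. Averaging over the groups at each of the first $j$ steps gives a second formula:
$$f_j(y)=2^{k_j-bj}\sum_{u\in\{0,1\}^{bj}}\chi_{S_1\cup\dots\cup S_j}(u)\,f(u,y).\tag{3}$$

**Step 2: the distribution.** Call $X:\{0,1\}^d\to\{\pm1\}$ *flat* if
$$\Big|\sum_{u\in\{0,1\}^{bj}}\chi_A(u)X(u,y)\Big|\le2\sqrt{d\,2^{bj}}$$
for all $0\le j\le b$, $A\subseteq[bj]$ and $y\in\{0,1\}^{d-bj}$. There are $(b+1)D$ conditions. By Hoeffding's inequality, a uniformly random table violates each with probability at most $2e^{-2d}$. Hence at least half of all tables are flat.

Let $X$ be a uniformly random flat table. Its coefficients determine it, so their joint entropy is at least $D-1$. Reveal the coefficients one type at a time, in decreasing order. There are $(b+1)^b$ types. By the chain rule, the coefficients of some type $\kappa$ have conditional entropy at least
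$$H_0=\frac{D-1}{(b+1)^b}=D^{1-o(1)},$$
given all coefficients of greater type.

Fix values of the greater coefficients for which this conditional entropy is at least $H_0$. Condition $X$ on these values, and fix one flat table $X^\circ$ that has them. Define
$$f=X-X^\circ.$$
Step 1 applies to $f$ and $\kappa$. The numbers $z_1,\dots,z_T$ are the coefficients of $X$ of type $\kappa$, shifted by constants. Thus
$$H(z_1,\dots,z_T)\ge H_0.\tag{4}$$
Since $|c_S(X)|\le D$, each $z_t$ takes at most $2D+1\le2^{d+2}$ values.

**Step 3: bounds on $U$ and $Q$.** By (4), $T\ge H_0/(d+2)$, so $T/D\ge2^{-O(b\log b)}$. On the other hand, $T/D$ is the probability that a uniformly random subset of $[d]$ has type $\kappa$. Such a subset has exactly $k_j$ elements in the first $j$ blocks. Hoeffding's inequality therefore gives
$$T/D\le\exp\big(-2(k_j-bj/2)^2/d\big).$$
Consequently, for all $j$,
$$|k_j-bj/2|\le\lambda,\qquad\text{where }\lambda=O\big(b^{3/2}\sqrt{\log b}\big)=o(d).$$

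Both $X$ and $X^\circ$ are flat, so (3) yields
$$|f_j(y)|\le4\sqrt d\,2^{k_j-bj/2}\le4\sqrt d\,2^\lambda.$$
These values are integers by (2). We may thus take $U=\lceil4\sqrt d\,2^\lambda\rceil=D^{o(1)}$. Also,
$$Q=2^{d-k_b}\ge2^{d/2-\lambda}=D^{1/2-o(1)}.$$

**Step 4: the bound on $P$.** The binary entropy of $\pi$ is at most $2\sqrt\pi$. By Fano's inequality,
$$H(z_t\mid z_1,\dots,z_{t-1})\le2\sqrt{\pi_t}+(d+2)\pi_t\le(d+4)\sqrt{\pi_t}.$$
Sum over $t$, and apply (4), Cauchy–Schwarz and $T\le D$. This gives $H_0\le(d+4)\sqrt{DP}$, so $P\ge D^{1-o(1)}$. ∎

### 3.3 The lower bound

**Theorem 1.** *There are 0/1 networks with arbitrarily many edges $m$, zero supplies, initial flow 0 and maximum degree $m^{o(1)}$, each with a distribution over sequences of $T=m^{1-o(1)}$ cost vectors in $\{-1,0,1\}^E$, such that:*

1. *the dual $p=0$ is optimal on every day;*
2. *on every sequence, both $\mathrm{OPT}$ and the total number of changes to edge costs are at most $m^{1+o(1)}$;*
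3. *every predictor has expected error at least $m^{3/2-o(1)}$.*

*Consequently, every online algorithm has competitive ratio at least $m^{1/2-o(1)}$, even if it is randomized and fractional.*

*Proof.* Take $\Gamma$, the schedule and $f$ from Lemma 4. Replace each edge of $\Gamma$ by $U$ unit-capacity edges in each direction. (Subdivide them if parallel edges are not allowed.) The resulting network has $D\le m=O(NDU)=D^{1+o(1)}$ edges and maximum degree $O(NU)$.

The costs on day $t$ are as follows.

- Copies of closed switch edges have cost $1$.
- Among the copies of the return edge, the first $|z_t|$ in the direction given by the sign of $z_t$ have cost $-1$. The others have cost $1$.
- All remaining edges have cost $0$.

Represent the circulation $x_t$ of Lemma 2 by saturating the first $|x_t(e)|$ copies of each edge $e$ in the appropriate direction. This flow satisfies the condition of Fact 1, which proves part 1. Each change counted in Lemma 2 affects the flows and costs of $O(U)$ copies. The totals in part 2 are therefore $O(JNDU)=m^{1+o(1)}$.

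For part 3, map a vector on the copies to its net flow on each edge of $\Gamma$. This map does not increase $\ell_1$ distances. By Fact 1, it sends $K_t$ into $C(\mathbf s^t,z_t)$. The costs before day $t$ are determined by $z_1,\dots,z_{t-1}$. Lemma 3 therefore bounds the expected error from below by $PQ/2\ge m^{3/2-o(1)}$.

Finally, repeat the sequence with independent copies of $f$. The offline solution pays at most $m$ extra between repetitions. The lower bound applies to each repetition, so no additive constant can absorb it. ∎

**Remark 1.** The online algorithm may know the network, the schedule and the distribution. The only new information on day $t$ is the integer $z_t$.

### 3.4 An upper bound with the same exponent

We adapt the functional Steiner point of Sellke (2020) to $\ell_1$ by averaging over a product distribution on the cube. Translate so that $x_0=0$. For $g\in[-1,1]^m$, define $F_0(g)=0$ and
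$$F_t(g)=\min\Big\{\sum_{s=1}^t\|y_s-y_{s-1}\|_1+\langle g,y_t\rangle:\ y_0=0,\ y_s\in K_s\Big\}.$$

> **Algorithm 1: Averaged perturbed optimum.**
>
> **Input:** A horizon $T\ge4$ and, online, the polytopes $K_t$.
>
> **Output:** Flows $x_t\in K_t$.
>
> 1. Let $\ell=\lceil\log T\rceil$.
> 2. Let $g$ have independent coordinates with density $\frac{\ell+1}{2}(1-|u|)^\ell$ on $[-1,1]$.
> 3. On day $t$, output $x_t=\mathbb E\,\nabla F_t(g)$.

**Theorem 2.** *On every network, Algorithm 1 outputs optimal flows and has movement at most $8\ell^{3/2}\sqrt m\cdot\mathrm{OPT}$. This also holds if the offline flows may be fractional.*

*Proof.* The function $F_t$ is concave and Lipschitz. Wherever it is differentiable, its gradient is the last point of a minimizing sequence, which lies in $K_t$. Since $K_t$ is convex, $x_t\in K_t$.

Because $\|g\|_\infty\le1$, we have $F_t\ge F_{t-1}$ and $F_T\le2\,\mathrm{OPT}$ pointwise. The density vanishes at $\pm1$, so integration by parts gives
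$$x_t-x_{t-1}=\mathbb E\big[(F_t-F_{t-1})\psi\big],\qquad\psi_e=\frac{\ell\operatorname{sgn}(g_e)}{1-|g_e|}.$$
The variables $\psi_e$ are independent and symmetric, and $\mathbb E|\psi_e|^\ell=(\ell+1)\ell^\ell\le(2\ell)^\ell$.

Let $\tau_t$ be the sign vector of $x_t-x_{t-1}$, which does not depend on $g$. Put $Z_t=\langle\tau_t,\psi\rangle$. The inequalities of Khintchine and Minkowski give
$$\big(\mathbb E|Z_t|^\ell\big)^{1/\ell}\le\sqrt{\ell m}\cdot2\ell.$$
Since $T^{1/\ell}\le2$, it follows that $\mathbb E\max_t|Z_t|\le4\ell^{3/2}\sqrt m$. Therefore
$$\sum_t\|x_t-x_{t-1}\|_1=\mathbb E\sum_t(F_t-F_{t-1})Z_t\le2\,\mathrm{OPT}\cdot\mathbb E\max_t|Z_t|\le8\ell^{3/2}\sqrt m\cdot\mathrm{OPT}.\qquad∎$$

## 4 Applications

We now turn to perfect matchings. In the lower bounds, some edges are *forbidden* each day, and a perfect matching avoiding them exists. Giving forbidden edges positive cost and all other edges cost zero makes these exactly the minimum-cost perfect matchings.

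### 4.1 Bipartite perfect matching

**Theorem 3.** *Maintaining a minimum-cost perfect matching in a bipartite graph with $n$ nodes and maximum degree $n^{o(1)}$ has competitive ratio at least $n^{1/2-o(1)}$. This holds for randomized fractional algorithms against integral offline matchings.*

*Proof.* Apply the standard reduction from circulations to the network of Theorem 1. For each directed edge $e$, create a left node $e'$, a right node $e''$ and the edge $e'e''$. Add $e_1'e_2''$ whenever the head of $e_1$ is the tail of $e_2$. This graph has $n=2m$ nodes and maximum degree $n^{o(1)}$.

A fractional perfect matching $M$ defines $x_e=1-M(e'e'')$. This is a circulation: the inflow and the outflow of a network node both equal the total weight of the edges $e_1'e_2''$ created at that node. The map $M\mapsto x$ does not increase $\ell_1$ distances.

If $e$ has cost $-1$, forbid $e'e''$. If it has cost $1$, forbid all other edges at $e'$. Every allowed fractional perfect matching then maps into $K_t$. Thus the expected online movement is at least $n^{3/2-o(1)}$.

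Conversely, take an integral flow in $K_t$. Use $e'e''$ for each empty edge $e$. At each network node, pair the saturated incoming edges with the saturated outgoing edges by a fixed rule. This gives an allowed perfect matching. A flow change on one edge affects only the pairings at its endpoints, and hence only $n^{o(1)}$ matching edges. The offline movement is therefore at most $n^{1+o(1)}$. Repetition removes additive constants as before. ∎

**Remark 2.** When a perfect matching exists, an integral $(1+1/n)$-approximate matching is perfect. So the ratio of Bhattacharya et al. (2023) cannot be improved to a polynomial in $\log(n/\varepsilon)$.

The following bound covers dense graphs. It shows that the exponent $1/2$ remains correct for fractional algorithms whenever $\mathrm{OPT}\ge T/n^{o(1)}$. The proof is in the appendix.

**Proposition 1.** *In bipartite graphs with $n$ nodes, a deterministic algorithm maintains an optimal fractional perfect matching with movement at most $\sqrt{2nT\cdot\mathrm{OPT}\cdot\ln n}$.*

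### 4.2 Perfect matching in general graphs

Perfect matchings in general graphs can enforce parity constraints. This lets us use the switching network over $\mathbb F_2$, where much smaller recovery groups are available.

**Theorem 4.** *For every fixed $\varepsilon>0$, every randomized algorithm that maintains an integral minimum-cost perfect matching in $n$-node graphs has competitive ratio $\Omega(n^{1-\varepsilon})$.*

*Proof.* Fix an integer $\gamma\ge\max\{4,4/\varepsilon\}$. Implicit constants may depend on $\gamma$. Let $\mathbb F$ be a field whose order $\rho$ is a large power of two. Take
$$Y=\mathbb F^\gamma,\qquad J=\gamma,\qquad N=\rho^\gamma=D^{1/\gamma}.$$

**The code.** Let $\mathcal C$ be the space of functions $Y\to\mathbb F_2$ whose sum on every affine line is zero. These equations have coefficients in $\mathbb F_2$, so their solution spaces over $\mathbb F_2$ and over $\mathbb F$ have the same dimension.

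Over $\mathbb F$, every polynomial of total degree at most $\rho-2$ is a solution, because $\sum_{u\in\mathbb F}u^i=0$ for $0\le i\le\rho-2$. Distinct polynomials of this degree define distinct functions. Hence
$$\dim\mathcal C\ge\binom{\rho-2+\gamma}{\gamma}=\Omega(N).$$
By Gaussian elimination, there are a set $I\subseteq Y$ of size $\dim\mathcal C$ and functions $g_a\in\mathcal C$, for $a\in I$, such that $g_a(a)=1$ and $g_a$ vanishes on $I\setminus\{a\}$.

For $a\in I$, define a wiring with all signs positive. Its groups are $\{a\}$ and the sets $L\setminus\{a\}$ for the lines $L$ through $a$. These groups partition $Y$, and there are at least $\rho^{\gamma-1}$ of them. Every $g\in\mathcal C$ sums to $g(a)$ on each group.

Use these $|I|$ wirings at every level. Draw independent uniform bits $z_{\mathbf a}$ for $\mathbf a\in I^J$, and let
$$f(y_1,\dots,y_J)=\sum_{\mathbf a\in I^J}z_{\mathbf a}\prod_{j=1}^Jg_{a_j}(y_j).$$
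As a function of any one argument, $f$ belongs to $\mathcal C$. Thus every tuple $\mathbf a$ fits $f$, and step $j$ substitutes $y_j=a_j$. In particular, $\partial_{\mathbf a}f=z_{\mathbf a}$. Lemmas 2 and 3 apply over $\mathbb F_2$ with
$$U=1,\qquad P=|I|^J/2=\Omega(D),\qquad Q\ge D^{1-1/\gamma}.$$

**The graph.** Circulations over $\mathbb F_2$ are edge sets with even degree at every node. We use the standard clique gadget for such sets. For every incident node–edge pair $(v,e)$ of $\Gamma$, create a node $v_e$. For $e=uv$, add the edge $u_ev_e$. For each $v$, add a clique on the nodes $v_e$. The resulting graph has $n=O(ND)=O(D^{1+1/\gamma})$ nodes.

Given a perfect matching, set $x_e=1$ exactly when $u_ev_e$ is not in it. At each $v$, the nodes $v_e$ with $x_e=1$ are matched among themselves, so their number is even. Hence $x$ is a circulation over $\mathbb F_2$. Conversely, every such circulation yields a perfect matching by pairing these nodes according to a fixed rule.

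We can force $x_e=1$ by forbidding $u_ev_e$. We can force $x_e=0$ by forbidding the clique edges at $u_e$. On day $t$, force the closed switch edges to 0 and the return edge to $z_t$. The allowed perfect matchings then map onto $C(\mathbf s^t,z_t)$, and this map does not increase distances.

**The ratio.** By Lemma 3, the expected online movement is $\Omega(D^{2-1/\gamma})$. Each change counted in Lemma 2 alters the pairings in two cliques of size $O(N)$. The offline movement is therefore $O(JN^2D)=O(D^{1+2/\gamma})$. The ratio is
$$\Omega(D^{1-3/\gamma})=\Omega(n^{1-4/\gamma}).$$
Independent repetitions remove additive constants. Consecutive choices of $\rho$ change $n$ by a constant factor, so padding with disjoint edges covers all large even $n$. ∎

The corresponding upper bound holds in the more general model of Gupta, Talwar, and Wieder (2014). There, the algorithm may play any perfect matching $M_t$, and it pays
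$$a^{(t)}(M_t)+|M_t\triangle M_{t-1}|$$
for edge costs in $[0,\infty]$. Theorem 4 applies to this model by giving forbidden edges infinite cost. Our algorithm allows even an arbitrary nonnegative cost on each matching. It therefore also covers the requirement of playing an optimal matching every day.

**Theorem 5.** *In this model, a randomized algorithm has expected total cost at most $O(n\log n)$ times the least offline total cost, plus $O(n^2\log n)$.*

The proof is in the appendix.

## 5 Conclusion

An exact and constant dual prediction does not make optimal flows predictable, even when a slowly changing sequence of them exists. Over polynomial horizons, tracking an optimal fractional flow loses a factor $m^{1/2\pm o(1)}$. Tracking an integral perfect matching in a general graph loses $n^{1\pm o(1)}$.

Three questions remain open. For integral bipartite matchings, our bounds leave a gap between $n^{1/2-o(1)}$ and $O(n\log n)$. We do not know whether the dependence on $T$ in Theorem 2 can be removed for flows. Finally, our costs are highly correlated and our networks need not be planar, so better guarantees may hold for road networks with independent perturbations.

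## A Omitted Proofs

### A.1 Proof of Proposition 1

We use entropic projections, with a tracking analysis in the style of Herbster and Warmuth (2001). Let $\nu=n/2$. View fractional perfect matchings as $\nu\times\nu$ doubly stochastic matrices, and define
$$\mathrm{KL}(x,y)=\sum_{i,j}\Big(x_{ij}+\frac1\nu\Big)\ln\frac{x_{ij}+1/\nu}{y_{ij}+1/\nu}.$$
The shifted matrices have total mass $n$, so Pinsker's inequality gives $\|x-y\|_1^2\le2n\,\mathrm{KL}(x,y)$. Every logarithm in the sum has magnitude at most $\ln(\nu+1)\le\ln n$. Hence $\mathrm{KL}(\cdot,y)$ is $(\ln n)$-Lipschitz in $\ell_1$ on the doubly stochastic matrices.

Let $x_t$ minimize $\mathrm{KL}(\cdot,x_{t-1})$ over $K_t$. Let $y_t\in K_t$ be the offline sequence, with $y_0=x_0$. The Pythagorean inequality for Bregman projections gives
$$\begin{aligned}
\mathrm{KL}(x_t,x_{t-1})&\le\mathrm{KL}(y_t,x_{t-1})-\mathrm{KL}(y_t,x_t)\\
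&\le\mathrm{KL}(y_{t-1},x_{t-1})-\mathrm{KL}(y_t,x_t)+\|y_t-y_{t-1}\|_1\ln n.
\end{aligned}$$
Summing yields $\sum_t\mathrm{KL}(x_t,x_{t-1})\le\mathrm{OPT}\cdot\ln n$. Pinsker's inequality and Cauchy–Schwarz complete the proof. ∎

### A.2 Proof of Theorem 5

Call $a^{(t)}(M)$ the *holding cost* of $M$ on day $t$. A *plan* is a list $(M_1,\beta_1),\dots,(M_k,\beta_k)$ of perfect matchings and nonnegative integer budgets. Consecutive matchings must be distinct, and
$$\sum_i|M_i\triangle M_{i+1}|\le n,\qquad\sum_i\beta_i\le2n.$$
Then $k\le n$. A plan is specified by its first matching, its edge changes and its budgets, so there are $n^{O(n)}$ plans.

The algorithm works in phases and simulates all plans from the start of each phase. A plan uses $M_i$ as long as the holding cost accumulated at entry $i$, including the current day's cost, is at most $\beta_i$. Otherwise it advances, possibly several times on the same day. It *fails* when its list is exhausted. Before failing, a plan pays at most $3n$ for holding and for moves within its list.

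Order the plans uniformly at random, and follow the first one that has not failed. On the day when the last plan fails, play a matching of least holding cost and end the phase. That day's holding cost is at most the offline holding cost on the same day.

The failure times and phase boundaries do not depend on the random order. The $i$-th plan in the order is followed only if it outlives all earlier plans, which has probability at most $1/i$. Thus the algorithm follows $O(n\log n)$ plans per phase in expectation. Each costs $O(n)$, including the move to it. Apart from the last day's holding cost, a phase costs $O(n^2\log n)$ in expectation.

It remains to show that the offline solution pays more than $n$ in every completed phase. Suppose not. List its successive matchings in the phase, and give each a budget equal to its holding cost, rounded up. This list is a plan. By induction on the days, this plan is never at a later entry than the offline solution. Indeed, when they are at the same entry, the plan entered it no earlier and so remains within its budget. The plan therefore does not fail in the phase, which is a contradiction.

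Summing over the completed phases, and allowing for one incomplete phase, proves the theorem. ∎
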